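# CONVERGENCE AND DIVERGENCE OF OUTER APPROXIMATION METHODS WITH UNBOUNDED SUBGRADIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for outer approximation methods with subgradient cuts customarily assume that the subdifferentials of the constraints are bounded on a set containing the iterates. We examine how far this assumption can be removed for real-valued continuous convex constraints and a uniformly convex objective. It is unnecessary for one constraint in a reflexive Banach space. It is also unnecessary for the block-iterative Haugazeau projection method in Hilbert and $\ell^p$ spaces, provided that the constraints are finite in number, the control is admissible, and the feasibility set has an interior point. Examples in Hilbert space show that neither finiteness nor the interior point can be omitted. The main example is set in $L^p[0,1]$, for any $p\in]1,+\infty[$ other than $2$. It has two constraints satisfying Slater's condition, yet the iterates of the parallel method with equal weights stay away from the feasibility set and have no weak limit.

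**Key words.** block-iterative, counterexample, cutting plane, Haugazeau's method, outer approximation, Slater condition, subgradient projection, surrogate cut

**AMS subject classifications.** 46B20, 65J05, 65K05, 90C25

## 1. Introduction.

Let $\mathcal X$ be a real reflexive Banach space. We consider the program

$$\text{(P)}\qquad \text{minimize } J \text{ over } S=\bigcap_{i\in I}S_i,\quad\text{where } S_i=\{x\in\mathcal X\mid g_i(x)\le0\},$$

under the following assumptions.

(A1) $J\colon\mathcal X\to]-\infty,+\infty]$ is proper, convex, and lower semicontinuous.

(A2) There are a closed convex set $E\supset S$ and a point $u\in S\cap\operatorname{dom}J$ such that $C=\{x\in E\mid J(x)\le J(u)\}$ is bounded and

$$(\forall(x,y)\in C^2)\quad J\Big(\frac{x+y}2\Big)\le\frac{J(x)+J(y)}2-c(\|x-y\|),\tag{1.1}$$

where $c\colon\mathbb R_+\to\mathbb R_+$ is nondecreasing and vanishes only at $0$.

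(A3) Each $g_i\colon\mathcal X\to\mathbb R$ is convex and continuous.

The unique solution of (P) is denoted by $\overline x$.

Combettes [7] brought the methods of Kelley [13], Haugazeau [11], and Pierra [17] into one block-iterative scheme and proved its strong convergence. When the cuts come from subgradients, his analysis requires that

$$(\forall i\in I)\quad \partial g_i(C)\text{ is bounded};\tag{1.2}$$

see [7, (4.14), (4.16), and Examples 6.2 and 6.7]. In finite dimensions, (1.2) follows from (A3). However, every infinite-dimensional Banach space carries a continuous convex function whose subdifferential is unbounded on a ball [5].

Conditions of type (1.2) go back to the study of feasibility problems [2, section 7] and have remained standard [3], [4], [8]. Their role is to supply the demiclosedness, or weak regularity, on which the abstract theory rests [3], [6], [10]. Other work on Haugazeau's method has addressed its rate [16] and its stochastic versions [14]. To our knowledge, whether (1.2) is needed for convergence has not been determined. The question is easy when all cuts are kept, since the approximations are then nested and the iterates form a Cauchy sequence. The difficulty arises when cuts are discarded or aggregated.

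We study the following specialization of the scheme of [7]. The minimizer of $J$ over a set $A$ is written $\mathfrak m(A)$, and $\nabla\ell\in\mathcal X'$ is the linear part of an affine function $\ell$. All affine functions are continuous.

ALGORITHM 1.1. *Fix $\delta_0,\varepsilon_0\in]0,1[$.*

Step 0. *Set $D_0=E$, $x_0=\mathfrak m(E)$, and $n=0$.*

Step 1. *Select a nonempty finite set $I_n\subset I$. For $i\in I_n$, select an affine function $\ell_{i,n}\le g_i$ with $\ell_{i,n}(x_n)=g_i(x_n)$, and put $S_{i,n}=\{\ell_{i,n}\le0\}$ and $d_{i,n}=d(x_n,S_{i,n})$. Select weights $w_{i,n}\ge0$ of sum $1$ such that some index maximizing $d_{i,n}$ has weight at least $\delta_0$. Select $0\le\gamma_n\le(1-\varepsilon_0)\sum_{i\in I_n}w_{i,n}d_{i,n}^2$ and put*

$$H_n=\Big\{x\in\mathcal X\ \Big|\sum_{i\in I_n,\ g_i(x_n)>0}w_{i,n}\frac{\ell_{i,n}(x_n)}{\|\nabla\ell_{i,n}\|^2}\,\ell_{i,n}(x)\le\gamma_n\Big\}.\tag{1.3}$$

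Step 2. *Put $Q_n=E\cap D_n\cap H_n$ and $x_{n+1}=\mathfrak m(Q_n)$.*

Step 3. *Select a closed convex set $D_{n+1}\supset Q_n$ with $\mathfrak m(D_{n+1})=x_{n+1}$. Increase $n$ by $1$ and return to Step 1.*

Step 3 covers both kinds of bases in [7, section 5]: cumulative ones, from which inactive cuts may be dropped, and instantaneous ones, which are half-spaces. The second kind gives the following method for projecting a point, taken to be the origin, onto $S$. In Hilbert spaces it is [7, Algorithm 6.5] with subgradient cuts.

ALGORITHM 1.2. *Run Algorithm 1.1 in a Lebesgue space $L^p$, $1<p<+\infty$, with $J=\|\cdot\|^p/p$, $E=\mathcal X$, and $D_n=D(x_n)$, where*

$$x^\sharp=\nabla J(x)=|x|^{p-1}\operatorname{sign}x\quad\text{and}\quad D(x)=\{y\in\mathcal X\mid\langle y-x,x^\sharp\rangle\ge0\}.$$

Section 2 collects preliminary facts. In section 3, we remove (1.2) in two cases: for Algorithm 1.1 with one constraint, and for Algorithm 1.2 in Hilbert and $\ell^p$ spaces when $I$ is finite, the control is admissible, and $S$ has an interior point. Section 4 shows that the second result needs both finiteness and the interior point. Section 5 contains the main example, which shows that this result fails in $L^p[0,1]$ for $p\ne2$, already for two constraints satisfying Slater's condition. Section 6 identifies the $\sigma$-finite Lebesgue spaces in which it holds.

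## 2. Preliminaries.

**2.1. Notation and known facts.** The closed ball of center $x$ and radius $r$ is $B(x,r)$, and $\rightharpoonup$ denotes weak convergence. The exponent conjugate to $p$ is $q$. The control $(I_n)_{n\ge0}$ is *admissible* if, for each $i\in I$, there is an integer $M_i$ such that $i$ belongs to at least one of any $M_i$ consecutive blocks. *Slater's condition* holds if some $s\in\mathcal X$ satisfies $g_i(s)<0$ for every $i$. For finite $I$, such a point is interior to $S$.

The next statement does not depend on (1.2).

PROPOSITION 2.1 (see [7, Propositions 3.1, 4.4, and 4.6]). *Every orbit of Algorithm 1.1 has the following properties.*

(i) $S\subset\bigcap_{i\in I_n}S_{i,n}\subset H_n$ *and* $S\subset Q_n$.

(ii) $x_n\in C$ *and* $J(x_n)\le J(x_{n+1})\le J(\overline x)$.

(iii) $x_{n+1}-x_n\to0$ *and* $\max_{i\in I_n}d_{i,n}\to0$.

**2.2. Two consequences of continuity.** Let $(x_n)_{n\ge0}$ be an orbit of Algorithm 1.1.

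LEMMA 2.1. *Let $i\in I$, let $\eta>0$, and let $K\subset\mathcal X$ be compact. There is $r>0$ such that, for all large $n$,*

$$i\in I_n\ \text{ and }\ g_i(x_n)\ge\eta\quad\Rightarrow\quad K+B(0,r)\subset S_{i,n}.$$

*Proof.* Choose $r,M>0$ with $g_i\le M$ on $K+B(0,2r)$. Suppose that $g_i(x_n)\ge\eta$ and that $\ell_{i,n}(y)>0$ for some $y\in K+B(0,r)$. Since $\ell_{i,n}\le M$ on $B(y,r)$, we have $\|\nabla\ell_{i,n}\|\le M/r$. Thus $d_{i,n}=g_i(x_n)/\|\nabla\ell_{i,n}\|\ge\eta r/M$. By Proposition 2.1(iii), this happens only finitely often. □

LEMMA 2.2. *We have $x_n\to\overline x$ in each of the following cases.*

(i) *Some weak cluster point of the orbit lies in $S$.*

(ii) *The control is admissible and the orbit has a strong cluster point.*

*Proof.* (i): Weak lower semicontinuity and Proposition 2.1(ii) give $J(x_n)\to J(\overline x)$. Since $(x_n+\overline x)/2\in D_n$, (1.1) gives $2c(\|x_n-\overline x\|)\le J(\overline x)-J(x_n)$.

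(ii): Let $z$ be a strong cluster point and fix $i\in I$. By admissibility and Proposition 2.1(iii), some subsequence satisfies $x_{n_k}\to z$ and $i\in I_{n_k}$. If $g_i(z)>0$, Lemma 2.1 with $K=\{z\}$ gives $x_{n_k}\in S_{i,n_k}$ for large $k$. This contradicts $g_i(x_{n_k})>0$. Hence $z\in S$ and (i) applies. □

## 3. Convergence analysis.

**3.1. One constraint.** The idea is to use continuity at a single point, which is located before the orbit is known to converge.

THEOREM 3.1. *Suppose that* (A1)–(A3) *hold and that there is one constraint $g$. Then every orbit of Algorithm 1.1 converges strongly to $\overline x$.*

*Proof.* If $\varliminf g(x_n)\le0$, some weak cluster point is feasible and Lemma 2.2(i) applies. Suppose instead that $g(x_n)\ge\eta>0$ for large $n$. Put

$$M=\{y\in C\mid y\in Q_n\text{ for all large }n\},\qquad m=\inf J(M).$$

The set $M$ is convex and contains $\overline x$, and $m\ge\sup_nJ(x_n)$. Take $(y_k)\subset M$ with $J(y_k)\to m$. By (1.1), this is a Cauchy sequence. Let $v$ be its limit.

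Lemma 2.1 gives $r>0$ and $n_0$ such that $B(v,r)\subset S_{i,n}\subset H_n$ for $n\ge n_0$, where $i$ is the only index. Since $Q_n\subset D_{n+1}$, induction yields

$$(\forall n\ge n_0)\quad C\cap Q_n\cap B(v,r)\subset M.\tag{3.1}$$

Fix $\theta\in]0,1/2]$ with $\theta\operatorname{diam}C\le r/2$, and take $k$ with $\|y_k-v\|\le r/2$. For large $n$ we have $y_k\in Q_n$, so (3.1) shows that

$$(1-\theta)y_k+\theta x_{n+1}=(1-2\theta)y_k+2\theta\,\frac{y_k+x_{n+1}}2\in M.$$

Hence $m\le(1-\theta)J(y_k)+\theta m-2\theta c(\|y_k-x_{n+1}\|)$, and therefore

$$\varlimsup_n c(\|y_k-x_n\|)\le\frac{J(y_k)-m}{2\theta}.$$

Letting $k\to+\infty$ gives $x_n\to v$. Thus $x_n\in S_{i,n}$ for large $n$, which contradicts $g(x_n)>0$. □

COROLLARY 3.1. *The same conclusion holds for arbitrary $I$ if $g=\sup_{i\in I}g_i$ is finite on $\mathcal X$ and $I_n=\{i(n)\}$, where $g_{i(n)}(x_n)=g(x_n)$.*

*Proof.* The function $g$ is finite, convex, and lower semicontinuous, hence continuous. Each $\ell_{i(n),n}$ is a minorant of $g$ that is exact at $x_n$, so Theorem 3.1 applies. □

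For real-valued constraints, this removes the subgradient bounds from [7, Examples 6.2 and 6.7] and allows inactive cuts to be dropped.

**3.2. Finitely many constraints in sequence spaces.** The next theorem includes all Hilbert spaces, as each is isometric to some $\ell^2(\Gamma)$.

THEOREM 3.2. *Let $\mathcal X=\ell^p(\Gamma)$, where $1<p<+\infty$ and $\Gamma$ is any set. Suppose that* (A3) *holds, $I$ is finite, the control is admissible, and $S$ has an interior point. Then every orbit of Algorithm 1.2 converges strongly to $\overline x$.*

*Proof.* By Lemma 2.2(ii), it suffices to find a strong cluster point. Since $\|x_n\|$ is nondecreasing, we may suppose that it is bounded away from $0$ for large $n$, and we consider only such $n$.

*A dual recursion.* Let $B(s,r)\subset S$ with $r>0$, and put $\alpha_n=\langle s-x_n,x_n^\sharp\rangle$. This sequence is bounded. The inclusion $B(s,r)\subset D_n$ gives $\alpha_n\ge r\|x_n\|^{p-1}\ge\alpha$ for some $\alpha>0$. With $\xi_n=x_n^\sharp/\alpha_n$, we can write

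$$D_n=\{y\mid\langle s-y,\xi_n\rangle\le1\},\qquad H_n=\{y\mid\langle s-y,a_n\rangle\le1\},$$

where $\|\xi_n\|,\|a_n\|\le1/r$, and $a_n=0$ if $H_n=\mathcal X$.

The optimality conditions at Step 2 express $x_{n+1}^\sharp$ as a nonnegative combination of $\xi_n$ and $a_n$, with complementary slackness. Pairing with $s-x_{n+1}$ shows that the coefficients have sum $\alpha_{n+1}$. Hence there is $\theta_n\in[0,1]$ such that

$$\xi_{n+1}=(1-\theta_n)\xi_n+\theta_na_n,\qquad\theta_n>0\ \Rightarrow\ \langle s-x_{n+1},a_n\rangle=1.\tag{3.2}$$

The inverse of $x\mapsto x^\sharp$ is continuous, so it is enough to show that $(\xi_n)$ is relatively compact. This is clear if $\sum\theta_n<+\infty$. Assume $\sum\theta_n=+\infty$ and fix $\varepsilon>0$.

*A finite-rank operator.* The orbit is supported by a countable set $\Gamma_0\subset\Gamma$. Let $B$ be a closed ball of $\ell^p(\Gamma_0)$ containing it, and let $P_k$ be the truncation to the first $k$ elements of $\Gamma_0$. Let $K$ be the disjoint union of the sets $B\cap S_i$, each with its weak topology. It is compact because $I$ is finite.

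Define a function on $K$ by $z\mapsto d(P_kz,S_i)$ on the $i$th piece. These functions are continuous and uniformly bounded, and they tend pointwise to $0$ as $k\to+\infty$. By dominated convergence they are weakly null in $C(K)$. Mazur's lemma and the convexity of distance functions give a convex combination $T$ of the $P_k$ such that

$$(\forall i\in I)(\forall z\in B\cap S_i)\quad d(Tz,S_i)<\varepsilon r.$$

This averaging device is the one used for quasicentral approximate units [1].

The set $\{z\in B\mid d(Tz,S_i)\ge\varepsilon r\}$ is weakly compact and misses $S_i$. Hence $g_i\ge\eta$ on it, for some $\eta>0$ independent of $i$. Put $y_n=(Tx_n+\varepsilon s)/(1+\varepsilon)$ and let $i\in I_n$.

- If $g_i(x_n)<\eta$, then $d(Tx_n,S_i)<\varepsilon r$. As $B(s,r)\subset S_i$, we get $y_n\in S_i\subset S_{i,n}$.
- If $g_i(x_n)\ge\eta$ and $n$ is large, Lemma 2.1 applied to the compact set $T(B)$ gives $Tx_n\in S_{i,n}$. Again $y_n\in S_{i,n}$.

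Thus $y_n\in H_n$ for large $n$, that is, $\langle s-Tx_n,a_n\rangle\le1+\varepsilon$. Put $R=\mathrm{Id}-T$. By (3.2) and Proposition 2.1(iii), for large $n$,

$$\theta_n>0\quad\Rightarrow\quad\langle Rx_{n+1},a_n\rangle\le2\varepsilon.\tag{3.3}$$

*Decay of the tails.* The operator $R$ is diagonal. Its entries $R_j$ lie in $[0,1]$ and equal $1$ outside a finite set. Put

$$\varphi_n=\Big(\sum_{j\in\Gamma}R_j|\xi_n(j)|^q\Big)^{1/q},\qquad\varepsilon_1=(2\varepsilon\alpha^{1-q})^{1/q}.$$

We have $x_n=\alpha_n^{q-1}|\xi_n|^{q-1}\operatorname{sign}\xi_n$. Pairing (3.2) with $Rx_{n+1}$ and using Hölder's inequality and (3.3), we obtain

$$\varphi_{n+1}^q\le(1-\theta_n)\varphi_{n+1}^{q-1}\varphi_n+\theta_n\varepsilon_1^q.$$

Consequently $(\varphi_{n+1}-\varepsilon_1)_+\le(1-\theta_n)(\varphi_n-\varepsilon_1)_+$, and so $\varlimsup\varphi_n\le\varepsilon_1$. The bounded sequence $(\xi_n)$ is therefore eventually within $2\varepsilon_1$ of a finite-dimensional subspace. Since $\varepsilon$ is arbitrary, it is relatively compact. □

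## 4. Examples in Hilbert space.

**4.1. Tools.** In each example we first prescribe an orbit and its cuts, and then build constraints that produce them. Each selected constraint will be affine near the current iterate, so there is no choice of subgradient. We always take $\gamma_n=0$.

LEMMA 4.1. *In the setting of Algorithm 1.2, suppose that $\langle y-x,x^\sharp\rangle=0$ and $y^\sharp=\lambda x^\sharp+\lambda'a$, where $\lambda,\lambda'\ge0$. Then $y$ minimizes $J$ over $D(x)\cap\{z\mid\langle y-z,a\rangle\le0\}$.*

*Proof.* The point $y$ lies in this set, and every $z$ in it satisfies $\langle z-y,y^\sharp\rangle\ge0$. □

DEFINITION 4.1. *A sequence $(m_n)$ of affine functions is* receding *if $\nabla m_n\rightharpoonup0$ and $\sup_nm_n(0)<0$.*

LEMMA 4.2. *If $(m_n)$ is receding and $\Lambda_n\to+\infty$, then $\Lambda_nm_n\to-\infty$ uniformly near each point. Hence the supremum of the functions $\Lambda_nm_n$ and of finitely many other affine functions is locally a finite maximum, and it satisfies* (A3).

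*Proof.* The functions $m_n$ are equi-Lipschitzian, and $\varlimsup m_n(y)\le\sup_nm_n(0)<0$ for every $y$. □

Weakly null functionals are used in this way in [5]. Our orbits will drift slowly along a weakly null curve, an idea familiar from the examples of Genel and Lindenstrauss [9] and Hundal [12].

Give $\mathbb R$ the measure $ds/\sqrt\pi$ and put $e_t(s)=\exp(-(s-t)^2/p)$. Then $e_t^\sharp(s)=\exp(-(s-t)^2/q)$. Completing the square gives, with $\Delta=t'-t$,

$$\langle e_{t'},e_t^\sharp\rangle=G(\Delta):=\exp\Big(-\frac{\Delta^2}{pq}\Big),\qquad\Big\langle e_{t'},\frac d{dt}e_t^\sharp\Big\rangle=\frac{2\Delta}{pq}G(\Delta).\tag{4.1}$$

The curves $e_t\in L^p(\mathbb R)$ and $e_t^\sharp\in L^q(\mathbb R)$ are smooth. They and their derivatives have constant norms and tend weakly to $0$ as $t\to+\infty$. Throughout,

$$t_n=\ln n,\qquad h_n=t_{n+1}-t_n\qquad(n\ge1).$$

Thus $h_n<1$, $\sum h_n^2<2$, and $h_{n+1}/h_n\to1$. In the rest of this section, $p=2$ and $G_n=G(h_n)$.

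**4.2. The interior point cannot be omitted.**

EXAMPLE 4.1. *In a separable Hilbert space there are continuous convex functions $g_0$ and $g_1$, with $g_1$ Lipschitzian and $S\ne\varnothing$, such that Algorithm 1.2 with $I_n=\{n\bmod2\}$ converges weakly to a point outside $S$.*

*Proof.* In $\mathcal X=\mathbb R\times L^2(\mathbb R)$, put

$$y_n=\alpha_n(1,\rho_ne_{t_n}),\qquad z_n=\beta_n(1,\rho_nG_ne_{t_{n+1}}),$$

where $\alpha_1=1$, $\rho_1=6$, $\rho_nG_n^2<\rho_{n+1}<\rho_nG_n$, and

$$\alpha_n(1+\rho_n^2)=\beta_n(1+\rho_n^2G_n^2)=\alpha_{n+1}(1+\rho_nG_n\rho_{n+1}).\tag{4.2}$$

These equations say that $\langle z_n-y_n,y_n\rangle=\langle y_{n+1}-z_n,z_n\rangle=0$. We have $\rho_n\ge6\exp(-\sum h_k^2/2)>2$, and hence $\rho_n^2G_n>1$.

Write $R_n=\alpha_n\rho_n$ and $R_n'=\beta_n\rho_nG_n$. By (4.2), the difference $R_n'-R_n$ has the sign of $(1-G_n)(\rho_n^2G_n-1)$, so it is positive. Also, $R_{n+1}\uparrow R_n'$ as $\rho_{n+1}\uparrow\rho_nG_n$. We can therefore choose $\rho_{n+1}$ so that

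$$\max\{R_n,\,G_{n+1}R_n'\}<R_{n+1}<R_n'.\tag{4.3}$$

Define $m_0(y)=37-\langle y,y_1\rangle$ and, for $n\ge1$,

$$\ell_n(y)=\langle y,(0,e_{t_n}-G_ne_{t_{n+1}})\rangle,\qquad m_n(y)=\langle y,(0,e_{t_{n+1}})\rangle-R_{n+1}.$$

By Lemma 4.1, the cuts $\{m_0\le0\},\{\ell_1\le0\},\{m_1\le0\},\{\ell_2\le0\},\dots$ produce the orbit $0,y_1,z_1,y_2,z_2,\dots$.

We have $\ell_n(y_n)>0$. For $k<n$ we have $\ell_k(y_n)\le0$, because $G(a+b)\le G(a)G(b)$ for $a,b\ge0$. Choose $\lambda_k\in]0,1]$ successively so that $\lambda_k\ell_k(y_n)\le\lambda_n\ell_n(y_n)/2$ whenever $n<k$. Then $g_1=\sup_k\lambda_k\ell_k$ is $1$-Lipschitzian and equals $\lambda_n\ell_n$ near $y_n$.

By (4.3), $m_n(z_n)>0$, while $m_k(z_n)\le G_{n+1}R_n'-R_{k+1}<0$ for $k>n$. The sequence $(m_n)_{n\ge1}$ is receding. Put $\Lambda_0=1$ and choose $\Lambda_n\ge n$ successively so that $\Lambda_nm_n(z_n)>\max_{k<n}\Lambda_km_k(z_n)$. By Lemma 4.2, $g_0=\sup_{k\ge0}\Lambda_km_k$ is continuous. It equals $m_0$ near $0$ and $\Lambda_nm_n$ near $z_n$.

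These constraints generate the prescribed orbit, and $(37,0)\in S$. Finally, (4.2) shows that $\alpha_n\le\beta_n\le\alpha_{n+1}$ and that $\alpha_n(1+\rho_n^2)$ decreases. The orbit thus converges weakly to $(\alpha,0)$ with $\alpha\le37/5$, and $m_0$ is positive at that point. □

**4.3. Finiteness cannot be omitted.**

EXAMPLE 4.2. *In a separable Hilbert space there are continuous convex functions $(g_i)_{i\in\mathbb N}$ such that $S$ has an interior point and an orbit of Algorithm 1.2 under admissible control converges weakly to a point outside $S$.*

*Proof.* In $\mathbb R\times L^2(\mathbb R)\times L^2(\mathbb R)$, put $x_0=0$ and $x_n=(1,e_{t_n},\rho_ne_{t_n})$ for $n\ge1$. Here $\rho_1=1$ and $G_n(1+\rho_n\rho_{n+1})=1+\rho_n^2$, so that $\langle x_{n+1}-x_n,x_n\rangle=0$. Since $0\le\rho_{n+1}-\rho_n\le2\rho_n(G_n^{-1}-1)$, the sequence $(\rho_n)$ is bounded and $\|x_{n+1}-x_n\|=O(h_n)$.

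Put $a_0=x_1$, $a_n=x_n+(x_{n+1}-x_n)/h_n$ for $n\ge1$, and $k_n(y)=\langle x_{n+1}-y,a_n\rangle$. Then $k_n(x_n)>0$, and the cuts $\{k_n\le0\}$ produce $(x_n)$ by Lemma 4.1. The vectors $a_n$ are bounded and have first coordinate $1$. Hence all the $k_n$ are negative on $B(s,1/2)$, where $s=(s_0,0,0)$ and $s_0$ is large.

For $n\ge1$, let $m_n(y)=\langle y,(0,e_{t_n},0)\rangle-1+\delta_n$. Take $\delta_n\in]0,1/4[$ so small that $\delta_n<d(x_n,\{k_n\le0\})$ and $m_n(x_j)<0$ for all $j\ne n$. Choose $\Lambda_n\ge n$ with $\Lambda_n\delta_n>\max_{i<n}k_i(x_n)$, and put

$$g_i=\max\Big\{k_i,\ \sup_{n>i}\Lambda_nm_n\Big\}.$$

These functions are continuous by Lemma 4.2, and $B(s,1/2)\subset S$. Near $x_n$ we have $g_n=k_n$, and $g_i=\Lambda_nm_n$ for $i<n$.

Use the admissible control $I_n=\{0,\dots,n\}$. The index $n$ maximizes $d_{i,n}$, so the choice $w_{n,n}=1$ is allowed and gives $H_n=\{k_n\le0\}$. Finally, $x_n\rightharpoonup(1,0,0)$, where $k_0$ equals $2$. □

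## 5. An example with a Slater point in $L^p$.

THEOREM 5.1. *Let $1<p<+\infty$ and $p\ne2$. There are continuous convex functions $g_0,g_1$ on $L^p[0,1]$ with the following properties.*

(i) *Each is locally a maximum of finitely many affine functions, and Slater's condition holds.*

(ii) *Algorithm 1.2 with $I_n=\{0,1\}$, $w_{0,n}=w_{1,n}=1/2$, and $\gamma_n=0$ has a unique orbit $(x_n)_{n\ge0}$.*

(iii) *We have $\inf_nd(x_n,S)>0$, and the weak cluster points of the orbit form a nondegenerate segment.*

The construction uses the failure of weak continuity of $x\mapsto x^\sharp$ in $L^p[0,1]$, noted by Opial [15]. This failure lets us steer the means of $x_n$ and of $x_n^\sharp$ independently around a loop.

Time is divided into stages, and the constraints exchange roles at each stage. One moves the iterate by receding cuts. The other first acts as a fixed half-space, and then hides its own violation behind very shallow cuts.

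**5.1. A curve on a sphere.** Let $(r_k)_{k\ge0}$ be the Rademacher functions on $[0,1]$, which are independent and have mean zero. Take a smooth $\chi\colon\mathbb R\to[0,1]$ that vanishes outside $]-1,1[$ and satisfies $\sum_{k\in\mathbb Z}\chi(\cdot-k)=1$. For $t\ge0$ and $0\le\sigma\le1/2$, put

$$\xi(t)=\sum_{k\ge0}\chi(t-k)r_k,\qquad\Phi(t,\sigma)=\int_0^1(1+\sigma\xi(t))^{p-1}.$$

The function $\Phi$ is smooth and $1$-periodic in $t$, with $\Phi(t,0)=1$ and $\partial_\sigma\Phi(t,0)=0$. Moreover, $\partial_\sigma^2\Phi$ is nonzero and has the sign of $p-2$. By compactness and the implicit function theorem, there are a nondegenerate compact interval $U\subset]0,+\infty[$ and a smooth function $\sigma\colon\mathbb R_+\times U\to]0,1/2[$, $1$-periodic in $t$, such that

$$(\forall z\in U)\quad\Phi(t,\sigma(t,z))=z.$$

This is the only use of $p\ne2$.

Let $\alpha_0$ be the midpoint of $U$. Fix $\delta\in]0,1/2[$ such that $\alpha(1+\omega)(1+\zeta)^{1-p}\in U$ whenever $|\alpha-\alpha_0|,|\omega|,|\zeta|\le\delta$. Fix a smooth function $\omega_0$ that equals $-\delta$ on $]-\infty,0]$, equals $\delta$ on $[1,+\infty[$, and has positive derivative in between.

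Let $L\ge4$ be a large integer and put $\varepsilon=1/L$. In this subsection, the constants in $O(\cdot)$ are independent of $L$ and $t$. The $k$th *stage* is $[kL,(k+1)L[$, and its *opening* is $]kL,kL+1[$. For $t$ in this stage, put $i(t)=k\bmod2$, $\varsigma(t)=(-1)^k$, and

$$\omega(t)=\varsigma(t)\,\omega_0(t-kL),\qquad\zeta(t)=-\varsigma(t)\,\omega_0(t-kL-1).$$

With dots denoting derivatives in $t$, define

$$\alpha(t)=\alpha_0\exp\Big(\frac{\varepsilon\delta\alpha_0}2\int_0^t\big(2\delta\varepsilon-|\dot\omega|\big)\Big),\qquad\mu=\frac{\alpha|\dot\omega|}{1-\varsigma\varepsilon^2\omega},\qquad b=\frac{\varepsilon^2\mu-\dot\alpha}\alpha.$$

The functions $\omega,\zeta,\alpha,\mu,b$ are smooth. Since $|\dot\omega|$ has integral $2\delta$ over a stage, $\alpha$ is $L$-periodic. We have $\alpha=\alpha_0+O(\varepsilon)$, $\mu=O(1)$, and $b=O(\varepsilon)$. The function $\mu$ is positive on the openings, where $\zeta=\varsigma\delta$, and vanishes elsewhere. Direct differentiation gives

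$$\Big(\frac d{dt}+b\Big)\big(\alpha(1\pm\omega)\big)=\mu\,(\varepsilon^2\pm\varsigma).\tag{5.1}$$

For large $L$ we may define

$$u_\pm(t)=(1\pm\zeta)\Big(1+\sigma\big(t,\alpha(1\pm\omega)(1\pm\zeta)^{1-p}\big)\,\xi(t)\Big).$$

These functions on $[0,1]$ take values in $[1/4,9/4]$, and their first two derivatives in $t$ are $O(1)$ in $L^\infty$. By construction,

$$\int_0^1u_\pm=1\pm\zeta,\qquad\int_0^1u_\pm^{p-1}=\alpha(1\pm\omega).\tag{5.2}$$

Let $\Omega$ be the disjoint union of two copies of $[0,1]$, each with $\varepsilon$ times Lebesgue measure, and two copies of $\mathbb R$, each with the measure of section 4.1. A change of variables and density identifies $\mathcal X=L^p(\Omega)$ isometrically with $L^p[0,1]$. Put

$$x(t)=\big(u_+(t),u_-(t),e_t,\rho(t)e_t\big),\qquad f(t)=x(t)^\sharp,$$

where $\rho(t)>0$ is determined by $\|x(t)\|^p=2$. Then $\rho=1+O(\varepsilon)$ and $\dot\rho=O(\varepsilon)$. Both $x$ and $f$ have first and second derivatives that are $O(1)$.

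For $i\in\{0,1\}$, define

$$A_i=\big(\varepsilon^2+(-1)^i,\ \varepsilon^2-(-1)^i,\ 0,\ 0\big)\in\mathcal X',\qquad\tau_i(y)=2\varepsilon(\varepsilon^2+\delta)-\langle y,A_i\rangle.$$

Then $\|A_0\|=\|A_1\|=O(\varepsilon^{1/q})$, and (5.2) gives

$$\tau_i(x(t))=2\varepsilon\big(\delta-(-1)^i\zeta(t)\big)\ge0.\tag{5.3}$$

In particular, $\tau_{i(t)}(x(t))=0$ on the openings. Finally, put

$$a=\dot f+bf,\qquad v=a-\mu A_{i(t)},\qquad\kappa=\langle\dot x,a\rangle,\qquad\beta=\frac{\mu\kappa}{\|v\|^2+\mu^2\|A_0\|^2}.$$

The cuts $H_n$ will have normals close to $a(t_n)$, and the decomposition $a=v+\mu A_{i(t)}$ will distribute them between the two constraints.

LEMMA 5.1. *For $L$ sufficiently large, the following hold with $\vartheta=\alpha_0\delta^2\varepsilon^2$.*

(i) *The first two components of $v(t)$ have mean zero, and $v(t)\rightharpoonup0$ as $t\to+\infty$.*

(ii) $\langle x(t),v(t)\rangle\le-2\vartheta$.

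(iii) *The quantity $\langle x(t')-x(t),v(t)\rangle$ is at least $\vartheta\min\{t'-t,1\}$ if $t'\ge t$, and at least $\vartheta$ if $t'\le t-L/2$.*

(iv) *We have $\kappa\ge3/(pq)$. If $\|a'-a(t)\|\le1$, the function*

$$\nu\mapsto\beta(t)\big(\|a'-\nu A_{i(t)}\|^2+\nu^2\|A_0\|^2\big)$$

*is Lipschitzian with constant $1/(pq)$ on $[0,\mu(t)+1]$.*

*Proof.* (i): The means vanish by (5.1) and (5.2). The first two components are uniformly bounded functions of those $r_k$ with $|k-t|<1$. They are therefore eventually orthogonal to any given dyadic step function, and so they are weakly null. The last two components are bounded combinations of $e_t^\sharp$ and its derivative.

(ii): Since $\|f\|^q=2$, we have $\langle x,\dot f\rangle=0$ and $\langle x,f\rangle=2$. Using (5.3) where $\mu\ne0$, we obtain

$$\begin{aligned}-\langle x,v\rangle&=-2b+2\varepsilon(\varepsilon^2+\delta)\mu=\frac{2\dot\alpha}\alpha+2\mu\Big(\varepsilon^3+\varepsilon\delta-\frac{\varepsilon^2}\alpha\Big)\\&=2\vartheta-\varepsilon\delta\alpha_0|\dot\omega|+2\varepsilon\delta\alpha_0|\dot\omega|\,(1+O(\varepsilon))\ge2\vartheta.\end{aligned}$$

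(iii): Put $\Delta=t'-t$. If $0\le\Delta\le2$, the first two components contribute $O(\varepsilon\Delta)$, because they live on a set of measure $2\varepsilon$. Applying (4.1) to the other two gives

$$\langle x(t')-x(t),v(t)\rangle=\frac{4\Delta}{pq}G(\Delta)+O(\varepsilon\Delta).\tag{5.4}$$

This is at least $\vartheta\Delta$ for large $L$.

If $|\Delta|\ge2$, the first two components of $x(t')$ are independent of those of $v(t)$, which have mean zero. Hence

$$\langle x(t'),v(t)\rangle=\frac{(4+O(\varepsilon))\Delta}{pq}\,G(\Delta).$$

This is positive for $\Delta\ge2$. For $\Delta\le-L/2$, its modulus is $O(L\,G(L/2))$, which is less than $\vartheta$ for large $L$. In both cases the claim follows from (ii).

(iv): Dividing (5.4) by $\Delta$ and letting $\Delta\downarrow0$ gives $\langle\dot x,v\rangle=4/(pq)+O(\varepsilon)$. The same estimate holds for $\kappa$, since $\langle\dot x,A_i\rangle=O(\varepsilon)$. The norm of the third component of $v$ is bounded below independently of $L$, so $\beta=O(1)$. The Lipschitz constant in question is thus $O(\|A_0\|)=O(\varepsilon^{1/q})$. □

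**5.2. The orbit.** Fix $L$ as in Lemma 5.1, and so large that $2\varepsilon\,3^p\le1/8$. From now on, $O(\cdot)$ and $o(\cdot)$ refer to $n\to+\infty$. Write $i_n=i(t_n)$. We say that $n$ belongs to a stage or an opening if $t_n$ does.

Let $W=(1,-1,0,0)$, which lies in both $\mathcal X$ and $\mathcal X'$. For large $n$, define

$$y_n=\big(u_+(t_n),u_-(t_n),e_{t_n},\rho_ne_{t_n}\big)-\frac{h_n\varsigma(t_n)\beta(t_n)\|A_0\|^2}{2\varepsilon}\,W,\tag{5.5}$$

with $\rho_n$ to be chosen. Since $\langle W,A_i\rangle=2\varepsilon(-1)^i$, (5.3) gives

$$\tau_{i_n}(y_n)\ge0,\quad\text{and}\quad\tau_{i_n}(y_n)=h_n\beta(t_n)\|A_0\|^2>0\ \text{ if $n$ is in an opening}.\tag{5.6}$$

LEMMA 5.2. *The numbers $\rho_n$ can be chosen so that $\langle y_{n+1}-y_n,y_n^\sharp\rangle=0$, $\|y_n\|^p\uparrow2$, and*

$$y_n-x(t_n)\to0,\qquad\frac{y_{n+1}-y_n}{h_n}-\dot x(t_n)\to0.\tag{5.7}$$

*The limits* (5.7) *also hold with $y_n^\sharp$ and $f$ in place of $y_n$ and $x$.*

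*Proof.* The function $\varsigma\beta$ is bounded and Lipschitzian. Hence the last term in (5.5) is $O(h_n)$ in $L^\infty$, and its increments are $o(h_n)$. In particular, the first two components of $y_n$ take values in $[1/8,3]$ for large $n$.

Using $\|x(t)\|^p=2$, we can write the orthogonality condition as

$$\rho_n^{p-1}\big(\rho_{n+1}G(h_n)-\rho_n\big)=h_n\rho(t_n)^{p-1}\dot\rho(t_n)+o(h_n),\tag{5.8}$$

where the right-hand side does not depend on the sequence $(\rho_n)$. This determines $\rho_{n+1}$ continuously from $\rho_n$. As long as $\rho_n\in[1/2,2]$, it gives $\rho_{n+1}-\rho_n=O(h_n)$, uniformly in $\rho_n$. Taylor's formula and (4.1) then yield

$$0\le J(y_{n+1})-J(y_n)=J(y_{n+1})-J(y_n)-\langle y_{n+1}-y_n,y_n^\sharp\rangle=O(h_n^2).$$

Start at a large index $n_1$, with $\|y_{n_1}\|^p\in[7/4,2]$. Since $|\rho_n^p+1-\|y_n\|^p|\le1/8$, induction shows that $\rho_n$ stays in $[1/2,2]$ and that $\|y_n\|^p$ increases by less than $1/8$ in total. The convergence of $\|y_n\|^p$ is uniform in the starting value, so its limit depends continuously on that value. By the intermediate value theorem, some starting value gives the limit $2$.

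For this choice, $\rho_n-\rho(t_n)\to0$, and (5.8) gives $(\rho_{n+1}-\rho_n)/h_n-\dot\rho(t_n)\to0$. The asserted limits now follow componentwise from (5.5). □

Define

$$a_n=\frac{y_{n+1}^\sharp-(1-h_nb(t_n))\,y_n^\sharp}{h_n},\qquad k_n(y)=\langle y_{n+1}-y,a_n\rangle.$$

By Lemmas 4.1 and 5.2, for large $n$,

$$y_{n+1}=\mathfrak m\big(D(y_n)\cap\{k_n\le0\}\big).\tag{5.9}$$

Moreover,

$$a_n-a(t_n)\to0,\qquad k_n(y_n)/h_n-\kappa(t_n)\to0.\tag{5.10}$$

**5.3. Splitting the cuts.** Call two nonconstant affine functions $\ell,\ell'$ *balanced at $y$* if

$$\frac{\ell(y)}{\|\nabla\ell\|^2}=\frac{\ell'(y)}{\|\nabla\ell'\|^2}>0.$$

Each term in (1.3) is unchanged when $\ell_{i,n}$ is multiplied by a positive number. Thus, if the two constraints agree near the current iterate with positive multiples of a pair balanced there, equal weights produce the cut $\{\ell+\ell'\le0\}$.

Suppose that $m(y)>0$, $\nu>0$, and that $m$ and $k-\nu m$ are nonconstant affine functions. Then the pair $(k-\nu m,\nu m)$ is balanced at $y$ exactly when

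$$\nu\,k(y)\,\|\nabla m\|^2=m(y)\big(\|\nabla k-\nu\nabla m\|^2+\nu^2\|\nabla m\|^2\big).\tag{5.11}$$

Let $n$ be large and in an opening. By (5.6), equation (5.11) for $k=k_n$, $m=\tau_{i_n}$, and $y=y_n$ reads

$$F_n(\nu):=\nu\,\frac{k_n(y_n)}{h_n}-\beta(t_n)\big(\|a_n-\nu A_{i_n}\|^2+\nu^2\|A_0\|^2\big)=0.$$

We have $F_n(0)<0$. The definition of $\beta$ and (5.10) give $F_n(\mu(t_n))\to0$. By Lemma 5.1(iv), $F_n$ increases at rate at least $1/(pq)$ on $[0,\mu(t_n)+1]$. It therefore has a root $\mu_n>0$ with $\mu_n-\mu(t_n)\to0$.

Outside the openings, put $\mu_n=0$. In all cases define

$$v_n=a_n-\mu_nA_{i_n},\qquad\widetilde\ell_n=k_n-\mu_n\tau_{i_n}.$$

Then $v_n-v(t_{n+1})\to0$. In particular, $\nabla\widetilde\ell_n=-v_n$ is nonzero for large $n$ and tends weakly to $0$.

Fix $s=(s_0,s_0,0,0)$ with $s_0$ so large that

$$\tau_0(s)<0,\qquad\tau_1(s)<0,\qquad\langle s,y_n^\sharp\rangle>4\ \text{ for all large }n.\tag{5.12}$$

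This is possible because $\langle s,A_i\rangle=2\varepsilon^3s_0$ and the first two components of $y_n$ are at least $1/8$.

LEMMA 5.3. *For every sufficiently large $N$, the following hold for all $n\ge N$.*

(i) $\widetilde\ell_n(y_n)>0$, *and* $\widetilde\ell_n(y_j)\le0$ *for all* $j>n$.

(ii) $\widetilde\ell_n\le-\vartheta/2$ *at $0$, at $s$, and at every $y_j$ with $j\ge N$ and $|t_j-t_n|\ge L-1$.*

*Proof.* Positivity at $y_n$ follows from balance in the openings, and from (5.10) elsewhere. If $\mu_n\ne0$, then $n$ and $n+1$ are in the same stage. Hence (5.6) gives, for every $y$,

$$\widetilde\ell_n(y)=\langle y_{n+1}-y,v_n\rangle-\mu_n\tau_{i_n}(y_{n+1})\le\langle y_{n+1}-y,v_n\rangle.\tag{5.13}$$

By (5.7), the errors $y_j-x(t_j)$ tend to $0$ and have increments $o(h_j)$. Therefore, uniformly in $j>n$,

$$\langle y_j-y_{n+1},v_n\rangle=\langle x(t_j)-x(t_{n+1}),v(t_{n+1})\rangle+o(1)\min\{t_j-t_{n+1},1\}.$$

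Together with Lemma 5.1(iii), this proves (i).

For the points $y_j$ in (ii), use (5.13) and Lemma 5.1(iii), noting that all errors are uniformly small for $j,n\ge N$ when $N$ is large. For $0$ and $s$, use Lemma 5.1(ii) and the identity $\langle s,v(t)\rangle=0$. □

**5.4. Proof of Theorem 5.1.** Fix $N$ so large that all of the above applies for $n\ge N$. We construct constraints whose orbit is $0,y_N,y_{N+1},\dots$.

*The first cut.* For a large $M>0$, put

$$z_i=\frac{y_N^\sharp}2+(-1)^iMW,\qquad\psi_i(y)=\frac{\|z_i\|^2}{\|z_0\|^2+\|z_1\|^2}\,\|y_N\|^p-\langle y,z_i\rangle.$$

The pair $(\psi_0,\psi_1)$ is balanced at $0$, and $\{\psi_0+\psi_1\le0\}=D(y_N)$. By (5.12), $\psi_i(s)<0$.

If $n$ is in an opening and $i_n=i$, then $(-1)^i\langle y_n,W\rangle=2\varepsilon\delta+O(h_n)$. We may assume $N$ large enough for this to exceed $\varepsilon\delta$. Choose $M$ so that $\psi_i(y_n)<0$ at all such points. Then choose $M_0>0$ with $M_0\psi_i(0)>\tau_i(0)$ for both $i$. Let $M_1>0$ bound $\tau_i$ and $M_0\psi_i$ from above on $\{y_n\}_{n\ge N}$, for both $i$.

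*Coefficients of the moving cuts.* Each stage has finitely many indices. Go through them from last to first. At index $n$, choose $V_n>M_1$ exceeding $\lambda_j\widetilde\ell_j(y_n)$ for all later $j$ of that stage. Then choose $\lambda_n\ge n$ with $\lambda_n\widetilde\ell_n(y_n)>V_n$. By Lemma 5.3 and (5.6), the following hold with $\ell_n=\widetilde\ell_n$.

(a) $\lambda_n\ell_n(y_n)>V_n$, and $\lambda_n\ell_n(y_j)<V_j$ for every other $j\ge N$ of the same stage.

(b) $\lambda_n\ell_n(y_j)<\tau_{i_j}(y_j)$ for every $j$ in the opening of the next stage.

(c) $\ell_n\le-\vartheta/4$ at $0$, at $s$, and at every $y_j$ with $j\ge N$ and $|t_j-t_n|\ge L-1$.

For $n$ in an opening, keep $\ell_n=\widetilde\ell_n$. The pair $(\ell_n,\mu_n\tau_{i_n})$ is then balanced at $y_n$ and has sum $k_n$.

*The shallow cuts.* For $n$ outside the openings and $\nu_n>0$, put

$$m_n(y)=\langle y,(0,0,e_{t_n}^\sharp,0)\rangle-1+\delta_n,\qquad\delta_n=\frac{\nu_nk_n(y_n)}{\|\nabla k_n-\nu_n\nabla m_n\|^2+\nu_n^2},$$

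and define $\ell_n=k_n-\nu_nm_n$. Note that $\nabla m_n$ does not depend on $\delta_n$. By (5.11), the pair $(\ell_n,\nu_nm_n)$ is balanced at $y_n$, and its sum is $k_n$.

As $\nu_n\downarrow0$, we have $\delta_n\to0$ and $\ell_n\to\widetilde\ell_n$ uniformly on bounded sets. Conditions (a) and (b) are finitely many strict inequalities, and $\widetilde\ell_n$ satisfies (c) with margin $\vartheta/4$. Also, $m_n(y_j)=G(t_j-t_n)-1+\delta_n$. We can thus fix $\nu_n\le1/n$ so that (a)–(c) hold, together with

(d) $\delta_n<1/2$, and $m_n(y_j)<0$ for all $j\ne n$.

Both $(\ell_n)$ and $(m_n)$ are receding.

*The constraints.* By Lemma 4.2, the functions

$$\widehat g_i=\max\Big\{\tau_i,\ M_0\psi_i,\ \sup_{n\ge N,\ i_n\ne i}\lambda_n\ell_n\Big\}$$

are finite. For $n\ge N$ outside the openings, choose $\Lambda_n\ge n$ with $\Lambda_n\delta_n>\widehat g_{i_n}(y_n)$. Define

$$g_i=\max\Big\{\widehat g_i,\ \sup\{\Lambda_nm_n\mid n\ge N,\ i_n=i,\ n\text{ not in an opening}\}\Big\}.$$

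By Lemma 4.2, each $g_i$ is locally a finite maximum. Every affine piece is negative at $s$. This proves (i).

At each point of the proposed orbit, exactly one piece of $g_i$ is maximal.

| Point | Maximal piece of $g_i$ | Reason |
|---|---|---|
| $0$ | $M_0\psi_i$ | choice of $M_0$, (c), (d) |
| $y_n$, with $i_n\ne i$ | $\lambda_n\ell_n$ | $V_n>M_1$, (a), (c), (d) |
| $y_n$, with $i_n=i$ and $n$ in an opening | $\tau_i$ | choice of $M$, (5.6), (b), (c), (d) |
| $y_n$, with $i_n=i$ and $n$ not in an opening | $\Lambda_nm_n$ | choice of $\Lambda_n$, (d) |

In the second row, (c) applies because distinct stages of equal parity are at distance at least $L$. In the third row, (b) handles the preceding stage, and every other stage of opposite parity is at distance at least $L-1$ from the opening.

Thus $g_i$ coincides with the listed piece near each of these points, and its subgradient there is unique. By balance, the first cut is $D(y_N)$, so $x_1=y_N$. The cut at $y_n$ is $\{k_n\le0\}$. By (5.9), the unique orbit is $0,y_N,y_{N+1},\dots$, which proves (ii).

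Since $\langle W,A_0+A_1\rangle=0$, (5.3) gives $(\tau_0+\tau_1)(y_n)=4\varepsilon\delta$ for all $n\ge N$. The affine function $\tau_0+\tau_1$ is also positive at $0$, and it is nonpositive on $S$. Hence $\inf_nd(x_n,S)>0$. Finally,

$$y_n-\big(1+\zeta(t_n),\,1-\zeta(t_n),\,0,\,0\big)\rightharpoonup0.$$

The function $\zeta$ sweeps $[-\delta,\delta]$ in every stage, and $h_n\to0$. The set of weak cluster points is therefore $\{(1+z,1-z,0,0)\mid|z|\le\delta\}$. This proves (iii). □

## 6. Further results.

**6.1. Lebesgue spaces.** Theorems 3.2 and 5.1 combine into a characterization.

COROLLARY 6.1. *Let $\Omega$ be a $\sigma$-finite measure space and let $1<p<+\infty$. The following are equivalent.*

(i) *For every finite family of continuous convex functions on $L^p(\Omega)$ satisfying Slater's condition, every orbit of Algorithm 1.2 under admissible control converges strongly to $\overline x$.*

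(ii) *For every such family of two functions, every orbit with $I_n=I$, equal weights, and $\gamma_n=0$ converges weakly.*

(iii) *Either $p=2$ or $\Omega$ is purely atomic.*

*Proof.* Clearly (i) implies (ii). Under (iii), $L^p(\Omega)$ is isometric to some $\ell^p(\Gamma)$, so Theorem 3.2 gives (i).

Suppose that (iii) fails. Then $p\ne2$ and $\Omega$ has a nonatomic subset of finite positive measure. A uniformly distributed random variable on this subset, and the associated conditional expectation, give a linear isometry $V\colon L^p[0,1]\to L^p(\Omega)$ and a norm-one operator $R$ with $RV=\mathrm{Id}$. The adjoint $R^*$ is an isometry, and uniqueness of norming functionals gives $(Vx)^\sharp=R^*x^\sharp$.

Take $g_0,g_1$ from Theorem 5.1. The functions $g_i\circ R$ satisfy Slater's condition. Composition with $R$ preserves balanced pairs, and the hypotheses of Lemma 4.1 carry over. The orbit is therefore $(Vx_n)_{n\ge0}$, and (ii) fails. □

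**6.2. Comments.** The control in Theorem 5.1 is both admissible and coercive in the sense of [7], and all standing assumptions of [7] hold. The subgradient bounds of [7, Propositions 4.7(ii) and 4.8(ii)] therefore cannot be replaced by continuity and Slater's condition in either part of [7, Theorem 6.4].

The failure is caused by the way the constraints are combined. By Corollary 3.1, the same problem is solved if only the most violated constraint is linearized at each iteration. The surrogate cut (1.3) weights a constraint by the depth of its linearization, and this depth can be negligible when the violation is large.

All our examples use instantaneous bases. We have not determined whether several constraints can cause divergence with cumulative bases from which inactive cuts are dropped, nor whether Theorem 5.1 has a counterpart for periodic control.
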